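\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{The Optimal Competitive Ratio of Delay-Aware Network Coding at a Two-Way Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-way relay can forward two packets from opposite directions in one coded transmission, but a packet may have to wait for its partner. Each transmission costs $C>1$, and each waiting packet costs one unit per slot. For adversarial traffic, Hsu obtained a competitive ratio tending to $\frac{e}{e-1}\approx1.58$ when only one direction may wait, and left open the ratio when both may wait. We determine that ratio exactly for the total cost of a single relay and randomized algorithms against an oblivious adversary. It equals $\frac{4C-2}{3C-1}$ for integer $C$, is \emph{below $\frac43$ for every $C$}, and is the same under \emph{any fixed limit} on the number of transmissions per slot. We also solve the earlier model, in which one direction cannot wait and there is no such limit. There the optimal ratio for the total cost is below $1.303$. If the transmissions forced by the urgent direction are not counted, the optimal ratio is below $\frac{e}{e-1}$ and tends to it, and it can be attained with any number of waiting queues that can all be coded together.
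\end{abstract}

\section{Introduction}

When two flows cross a wireless relay in opposite directions, the relay can broadcast the XOR of one packet from each flow. Each neighbor already knows one of the two packets and so recovers the other. This technique, known as reverse carpooling \cite{effros}, saves a transmission whenever both directions have a packet at the relay. A packet that is alone poses a choice: it can leave uncoded, or it can wait for a partner that may never come.

Hsu \cite{hsu} studied this choice with no statistical assumption on the traffic. With a cost of $C$ per transmission and of one per packet per slot of delay, the main result of \cite{hsu} is a randomized online algorithm with competitive ratio
\begin{equation}\label{eq:hsu}
1+\frac{1}{(1+1/C)^{\lfloor C\rfloor}-1},
\end{equation}
which exceeds $\frac{e}{e-1}$ and tends to it as $C\to\infty$. The proof assumes that the packets of one direction leave on arrival. For a relay at which both directions may wait, \cite{hsu} analyzes an auxiliary queueing system and lists the ratio in the original system as an open problem.

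Letting both directions wait changes the problem. If only one direction waits, the arrival of a partner ends a ski-rental instance. If both may wait, the partner is either coded or starts to wait itself, depending on what the relay did earlier, so the decisions form chains of unbounded length. A limit on the transmissions per slot adds a second difficulty: the channel may be busy when a waiting packet should be released.

\subsection{Contributions}

Our main result solves the open problem. For every $C>1$, and for every fixed limit $B\in\{1,2,\dots\}\cup\{\infty\}$ on the transmissions per slot, the optimal randomized competitive ratio for the total cost against an oblivious adversary is
\begin{equation}\label{eq:gamma}
\gamma=\left(1-\frac{L(C-1)}{(C+L)(C+L-1)}\right)^{-1},\qquad L=\lfloor C\rfloor
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Since $4L(C-1)\le(C+L-1)^2$, we have $\gamma<\frac43$. For integer $C$, $\gamma=\frac{4C-2}{3C-1}$. Thus the worst-case excess over the offline cost falls from at least $58\%$ to less than one third, in a more general model, and it cannot be lowered further.

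Competitiveness is defined in \cite{hsu} for the total cost, as it is here. However, (\ref{eq:hsu}) is proved there for a \emph{reduced} cost, which omits the transmissions forced by the direction that cannot wait. To allow a direct comparison, Theorem~\ref{thm:urgent} gives the optimal ratios for both costs in that model, with $B=\infty$. For the total cost the ratio is below $1.303$. For the reduced cost it is $\bigl(1-\frac LC(1-\frac1C)^L\bigr)^{-1}$. This is the slotted ski-rental constant, which is smaller than (\ref{eq:hsu}) but has the same limit. The new point in this last case is that the constant is attained with any number of mutually codable waiting queues, rather than one.

Finally, Proposition~\ref{prop:limits} shows that our main result cannot be extended to the reduced cost or to adversarial ON-OFF channels. It also answers another question of \cite{hsu} in the negative: if two line networks share one transmission per slot at a relay, no algorithm has a finite ratio.

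\subsection{Related works}

For stochastic arrivals, the trade-off between delay and transmissions at a relay was studied in \cite{ciftcioglu,wait}. For adversarial arrivals, we know of no improvement on \cite{hsu}. The constant $\frac{e}{e-1}$ comes from ski rental \cite{kmmo} and TCP acknowledgment \cite{kkr,seiden}. Our problem is also related to matching with delays \cite{emek}, which has a randomized $2$-competitive algorithm on two points \cite{he}. Kawase and Nakayoshi \cite{kawase} gave a deterministic $2$-competitive algorithm for serving requests of a single type in batches of bounded size.

The closest work to our lower bound is by Lu, Ren, and Liu \cite{lrl}. For Poisson arrivals of items that can be served in pairs, they computed the best long-run online and offline cost rates, and found that their ratio peaks at $\frac43$. Theorem~\ref{thm:lower} is a slotted counterpart of that calculation, and their recursion for the offline marginal saving corresponds to our credit recursion on one level. Their result is stochastic and does not give a $\frac43$ guarantee for adversarial arrivals.

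We use several known ideas. Our offline bound relates the relay to one-dimensional optimization with switching costs \cite{bansal}. Slicing such a problem into unit layers, with a clipped counter for each layer, appears in \cite{chase}. Rounding with one uniform random number is used in \cite{hsu}. Section~\ref{sec:urgent} extends the random-threshold method of Karlin, Kenyon, and Randall \cite{kkr}, using the discrete convexity of queue lengths \cite{hajek} and a lattice argument in the style of \cite{topkis}. We prove all the statements that we need.

\section{System overview}

\subsection{Network model}

We use the single-relay model of \cite{hsu}. The relay has one queue for each direction. At the start of slot $t=1,2,\dots$, queue $i\in\{1,2\}$ receives $A_i(t)$ packets. The arrival pattern $\A$ is arbitrary, except that $N_i=\sum_tA_i(t)$ is finite. The relay then makes an integer number $D(t)\in[0,B]$ of transmissions, each carrying one packet from every non-empty queue. With $v^+=\max\{v,0\}$, the backlog at the end of the slot is
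\[
R_i(t)=\bigl(R_i(t-1)+A_i(t)-D(t)\bigr)^+,\qquad R_i(0)=0.
\]
An \emph{online} algorithm chooses $D(t)$ from the arrivals up to slot $t$ and its own random choices.

\subsection{Problem formulation}

Fix a real number $C>1$. The \emph{total cost} is
\[
J=\sum_{t=1}^\infty\bigl(C\,D(t)+R_1(t)+R_2(t)\bigr),
\]
and $OPT(\A)$ denotes its minimum over all schedules that know $\A$ in advance and obey the same limit $B$.

\begin{define}
A randomized online algorithm is \emph{$\beta$-competitive} if $\E[J]\le\beta\cdot OPT(\A)$ for every pattern $\A$. The adversary is oblivious: $\A$ does not depend on the random choices of the algorithm.
\end{define}

\begin{remark}
A better analysis of the algorithm in \cite{hsu} cannot reach $\frac43$. That algorithm holds a lone packet at the end of slot $t\le L$ with probability $1-\frac{(1+1/C)^t-1}{(1+1/C)^L-1}$. Its expected total cost on this pattern is $(\frac{e}{e-1}+o(1))C$, whereas $OPT=C$.
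\end{remark}

\section{Unit-rate adversarial traffic}\label{sec:unit}

We call a pattern \emph{unit-rate} if $A_i(t)\le1$ for all $i$ and $t$. This section schedules such patterns with at most one transmission per slot. Section~\ref{sec:general} reduces the general case to this one.

\subsection{Overview of the method}

We first slice the difference between the two arrival counts into levels. Each level keeps a \emph{credit}, which measures what an offline schedule could save if the level were crossed in the next slot. The credits yield a lower bound on $OPT$ (Section~\ref{sec:lp}). We then build a fractional schedule that holds a part of a packet for each level, according to its credit (Section~\ref{sec:frac}). The parts are chosen so that each crossing costs at most $\gamma$ times its contribution to the lower bound (Section~\ref{sec:analysis}). Last, we round the fractional schedule without loss (Section~\ref{sec:round}).

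\subsection{Linear program and an offline bound}\label{sec:lp}

This subsection applies to all patterns. With $z_i(0)=0$, consider the following relaxation.

\textbf{Linear program:}
\begin{subequations}\label{lp}
\begin{align}
\min\quad&\sum_{t=1}^\infty\bigl(C\,d(t)+z_1(t)+z_2(t)\bigr)\\
\text{s.t.}\quad&d(t)\ge\sigma_i(t):=z_i(t-1)+A_i(t)-z_i(t)\quad\text{for all $i,t$};\label{lp:flow}\\
&0\le d(t)\le B,\quad z_i(t)\ge0\quad\text{for all $i,t$}.
\end{align}
\end{subequations}
Here $\sigma_i(t)$ represents the amount sent from queue $i$. Every schedule gives an integer feasible solution $(D,R_1,R_2)$ of value $J$.

Let $S(t)=\sum_{\tau\le t}(A_1(\tau)-A_2(\tau))$. \emph{Level} $\ell\in\mathbb Z$ is \emph{crossed} in slot $t$ if exactly one of $S(t-1)$ and $S(t)$ is at least $\ell$. Let $\X$ be the set of such pairs $(\ell,t)$, and let $P=\sum_t\min\{A_1(t),A_2(t)\}$. Then
\begin{equation}\label{eq:count}
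N_1+N_2=2P+|\X|.
\end{equation}

\begin{define}
Given numbers $r_\ell(t)\in[0,C]$ with $r_\ell(0)=0$, put
\[
m_\ell(t)=\begin{cases}C-r_\ell(t-1)&\text{if }(\ell,t)\in\X,\\ r_\ell(t-1)&\text{otherwise.}\end{cases}
\]
The numbers are \emph{admissible credits} if $r_\ell(t)\ge m_\ell(t)-1$ for all $\ell$ and all $t\ge1$. Their \emph{value} is
\[
V=CP+\sum_{(\ell,t)\in\X}\bigl(C-r_\ell(t-1)\bigr).
\]
\end{define}

\begin{lemma}\label{lem:offline}
For any admissible credits, every integer feasible solution of (\ref{lp}) has objective value at least $V$. In particular, $OPT(\A)\ge V$.
\end{lemma}
\begin{proof}
We split the objective over the levels and use a potential function on each. See Appendix~\ref{app:offline}.
\end{proof}

\subsection{Fractional algorithm}\label{sec:frac}

Let $W=(C+L)(C+L-1)$, and write $\{r\}=r-\lfloor r\rfloor$. Define the \emph{holding function} by $h(r)=0$ for $r<0$ and
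\[
h(r)=\frac{\gamma}{W}\Bigl(2Lr-\{r\}\bigl(1-\{r\}\bigr)\Bigr)\qquad\text{for }r\ge0.
\]
For integer $C$ only integer arguments occur, and then $h(r)=\frac{2r}{3C-1}$ for $r\ge0$. Also put $\Phi(r)=\sum_{g=1}^\infty h(r-g)$. The choice of $h$ is explained by the identity in the next lemma.

\begin{lemma}\label{lem:h}
The function $h$ is non-negative and non-decreasing, and $h(r)+h(C-1-r)\le1$ for $0\le r\le C-1$. If $r\in[0,C]$ and $r$ or $C-r$ is an integer, then
\begin{equation}\label{eq:identity}
C\bigl(1-h(r)\bigr)+\Phi(C-r)-\Phi(r)=\gamma\,(C-r).
\end{equation}
In particular, $\Phi(C)=(\gamma-1)C$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:h}.
\end{proof}

Alg.~\ref{alg:frac} keeps a list $(a_0,a_1,\dots)$ for queue~1 and a list $(b_0,b_1,\dots)$ for queue~2. An entry $r$ stands for a waiting amount $h(r)$. A single arrival removes the head of the opposite list and adds a new head to its own list.

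\begin{algorithm}[t]
\small
$a_j\leftarrow0$ and $b_j\leftarrow0$ for all $j\ge0$\;
\For{$t=1,2,\dots$}{
\uIf{$(A_1(t),A_2(t))=(0,0)$}{
$a_j\leftarrow(a_j-1)^+$ and $b_j\leftarrow(b_j-1)^+$ for all $j$\;}
\uElseIf{$(A_1(t),A_2(t))=(1,0)$}{
$(a_0,a_1,a_2,\dots)\leftarrow(C-1-b_0,\ (a_0-2)^+,\ (a_1-2)^+,\dots)$\;
$(b_0,b_1,\dots)\leftarrow(b_1,b_2,\dots)$\;}
\uElseIf{$(A_1(t),A_2(t))=(0,1)$}{
update as for $(1,0)$, with the roles of $a$ and $b$ exchanged\;}
\Else{leave both lists unchanged\;}
$z_1(t)\leftarrow\sum_jh(a_j)$ and $z_2(t)\leftarrow\sum_jh(b_j)$\;
$d(t)\leftarrow\max\{\sigma_1(t),\sigma_2(t)\}$\;
}
\caption{Fractional online algorithm for unit-rate traffic.}
\label{alg:frac}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg:frac}}\label{sec:analysis}

Call a slot with arrivals $(1,1)$ a \emph{double slot}. There are $P$ double slots, and no level is crossed in them. We use the credits defined by $r_\ell(0)=0$ and
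\begin{equation}\label{eq:credit}
r_\ell(t)=\begin{cases}r_\ell(t-1)&\text{if $t$ is a double slot},\\ (m_\ell(t)-1)^+&\text{otherwise.}\end{cases}
\end{equation}
They are admissible and eventually all zero. By induction, $r_\ell(t)$ or $C-r_\ell(t)$ is always an integer, so (\ref{eq:identity}) applies to them.

The next lemma shows that each list entry is the credit of a level, discounted by the distance to that level. The discount is natural because unit-rate traffic needs time to reach a distant level. It is also what keeps $d(t)$ at most one.

\begin{lemma}\label{lem:lists}
At the end of every slot $t$, for all $j\ge0$,
\begin{gather}
a_j=\bigl(r_{S(t)-j}(t)-j\bigr)^+,\qquad b_j=\bigl(r_{S(t)+1+j}(t)-j\bigr)^+,\label{eq:lists}\\
a_0+b_0\le C-1,\qquad\min\{a_0,b_0\}\le(C-2)^+,\label{eq:heads}\\
a_{j+1}\le(a_j-2)^+,\qquad b_{j+1}\le(b_j-2)^+.\label{eq:gaps}
\end{gather}
\end{lemma}
\begin{proof}
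The claims hold at $t=0$. A double slot changes nothing. A $(0,0)$ slot applies $v\mapsto(v-1)^+$ to every credit and every entry, which preserves the claims. By symmetry it remains to treat a $(1,0)$ slot. Primes denote new values, and $S=S(t-1)$.

Only level $S+1$ is crossed. Its old credit is $b_0\le C-1$, so its new credit is $C-1-b_0=a'_0$. Every other credit $r$ becomes $(r-1)^+$. Hence
\[
(r'_{S-j}-j-1)^+=(a_j-2)^+=a'_{j+1},\qquad(r'_{S+2+j}-j)^+=b_{j+1}=b'_j,
\]
which is (\ref{eq:lists}). Next, $a'_0+b'_0=C-1-b_0+b_1\le C-1$ and $b'_0\le(b_0-2)^+\le(C-2)^+$, which is (\ref{eq:heads}). Finally, $a'_0\ge a_0$ by the old (\ref{eq:heads}), so $a'_1\le(a'_0-2)^+$. The remaining inequalities in (\ref{eq:gaps}) follow from the old ones.
\end{proof}

In particular, each list has $O(C)$ non-zero entries, so a slot takes $O(C)$ arithmetic operations.

\begin{lemma}\label{lem:feasible}
In every slot, $0\le\sigma_i(t)\le1$ for $i=1,2$. Hence Alg.~\ref{alg:frac} produces a feasible solution of (\ref{lp}) with $d(t)\le1$. Moreover, $\min\{\sigma_1(t),\sigma_2(t)\}$ equals $1$ in a double slot and equals $h(r_\ell(t-1))$ if $(\ell,t)\in\X$.
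\end{lemma}
\begin{proof}
Let $a_j,b_j$ be the entries before the slot. By (\ref{eq:gaps}) and the monotonicity of $h$, for $s\in\{1,2\}$,
\begin{equation}\label{eq:release}
0\le\sum_j\bigl(h(a_j)-h(a_j-s)\bigr)\le\sum_j\bigl(h(a_j)-h(a_{j+1})\bigr)=h(a_0)\le1,
\end{equation}
and likewise for $b$. The case $s=1$ settles a $(0,0)$ slot. In a double slot, $\sigma_1=\sigma_2=1$. In a $(1,0)$ slot, $\sigma_2=h(b_0)$ and
\[
\sigma_1=1-h(C-1-b_0)+\sum_j\bigl(h(a_j)-h(a_j-2)\bigr).
\]
Since $a_0\le C-1-b_0$, (\ref{eq:release}) gives $\sigma_1\le1$. Together with Lemma~\ref{lem:h}, it also gives $\sigma_1\ge1-h(C-1-b_0)\ge h(b_0)$. Here $b_0$ is the old credit of the crossed level. A $(0,1)$ slot is symmetric.
\end{proof}

\begin{theorem}\label{thm:frac}
For every unit-rate pattern, the objective value of Alg.~\ref{alg:frac} is at most $\gamma V$, where $V$ is the value of the credits (\ref{eq:credit}).
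\end{theorem}
\begin{proof}
We bound three parts of the objective.

\emph{Transmissions.} The lists eventually vanish, so $\sum_t\sigma_i(t)=N_i$. Also $d=\sigma_1+\sigma_2-\min\{\sigma_1,\sigma_2\}$. By (\ref{eq:count}) and Lemma~\ref{lem:feasible},
\begin{equation}\label{eq:tx}
\sum_td(t)\le P+\sum_{(\ell,t)\in\X}\bigl(1-h(r_\ell(t-1))\bigr).
\end{equation}

\emph{Holding in non-double slots.} By (\ref{eq:lists}), $z_1(t)+z_2(t)\le\sum_\ell h(r_\ell(t))$. In a non-double slot, (\ref{eq:credit}) gives $h(r_\ell(t))=\Phi(m_\ell(t))-\Phi(r_\ell(t))$. The credits start and end at zero and do not change in double slots. So the sum telescopes:
\begin{equation}\label{eq:telescope}
\sum_{t\text{ not double}}\ \sum_\ell h(r_\ell(t))=\sum_{(\ell,t)\in\X}\Bigl(\Phi\bigl(C-r_\ell(t-1)\bigr)-\Phi\bigl(r_\ell(t-1)\bigr)\Bigr).
\end{equation}

\emph{Holding in double slots.} By (\ref{eq:heads}) and symmetry, we may assume $a_0\le C-1$ and $b_0\le(C-2)^+$. Then (\ref{eq:gaps}) gives
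\begin{equation}\label{eq:double}
z_1(t)+z_2(t)\le\sum_{j\ge0}\bigl(h(C-1-2j)+h(C-2-2j)\bigr)=\Phi(C)=(\gamma-1)C.
\end{equation}

Now multiply (\ref{eq:tx}) by $C$ and add (\ref{eq:telescope}) and (\ref{eq:double}). Each double slot contributes at most $\gamma C$. Each crossing contributes the left side of (\ref{eq:identity}) with $r=r_\ell(t-1)$, which is $\gamma(C-r_\ell(t-1))$. The total is at most $\gamma V$.
\end{proof}

\subsection{Randomized online scheduling algorithm}\label{sec:round}

For a sequence $v$, write $v(s,t]=\sum_{\tau=s+1}^tv(\tau)$. Draw one uniform number $U\in[0,1)$ before slot~1, and set
\begin{equation}\label{eq:round}
D(t)=\bigl\lfloor d(0,t]+U\bigr\rfloor-\bigl\lfloor d(0,t-1]+U\bigr\rfloor.
\end{equation}

\begin{lemma}\label{lem:round}
Let $d(t)\ge0$ be real numbers and let $I(t)$ be integers of any sign. Let $R^v(t)=(R^v(t-1)+I(t)-v(t))^+$, with $R^v(0)=0$, be the backlog under a service sequence $v$. Then $0\le D(t)\le\lceil d(t)\rceil$, $\E[D(t)]=d(t)$, and $\E[R^D(t)]=R^d(t)$.
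\end{lemma}
\begin{proof}
The first claim is immediate, and the second follows from $\E\lfloor y+U\rfloor=y$ for real $y$. Unrolling the recursion gives
\begin{equation}\label{eq:lindley}
R^v(t)=\max_{0\le s\le t}\bigl\{I(s,t]-v(s,t]\bigr\}.
\end{equation}
Since each $I(s,t]$ is an integer,
\[
R^D(t)=\Bigl\lfloor\max_{0\le s\le t}\bigl\{I(s,t]+d(0,s]\bigr\}+U\Bigr\rfloor-\bigl\lfloor d(0,t]+U\bigr\rfloor.
\]
The expectation of the right side is $R^d(t)$.
\end{proof}

For a feasible solution of (\ref{lp}) and $I=A_i$, induction on (\ref{lp:flow}) gives $R^d(t)\le z_i(t)$. Therefore (\ref{eq:round}) turns any feasible solution into a schedule that obeys the limit $B$ and whose expected total cost is at most the objective value. With Theorem~\ref{thm:frac} and Lemma~\ref{lem:offline}, this gives the ratio $\gamma$ for unit-rate traffic.

\section{General adversarial traffic}\label{sec:general}

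\subsection{Scheduling under a transmission constraint}

We reduce an arbitrary pattern to unit-rate patterns in two steps. First we set aside the backlog that no schedule can avoid. Let $G_i(0)=0$ and
\begin{equation}\label{eq:shape}
G_i(t)=\bigl(G_i(t-1)+A_i(t)-B\bigr)^+,\qquad A'_i(t)=G_i(t-1)+A_i(t)-G_i(t).
\end{equation}
The new pattern $\A'$ satisfies $0\le A'_i(t)\le B$. If $B=\infty$, then $G_i=0$ and $\A'=\A$.

Second, we split $\A'$ into \emph{lanes}. For finite $B$ there are $B$ lanes, and lane $\lambda\in\{1,\dots,B\}$ owns the levels $\ell\equiv\lambda\pmod B$ of $\A'$. In slot $t$, the crossed levels are $|A'_1(t)-A'_2(t)|\le B$ consecutive integers, so their owners are distinct. Each such owner receives one packet of the direction with more arrivals. The remaining packets form
\[
\min\{A'_1(t),A'_2(t)\}\le B-|A'_1(t)-A'_2(t)|
\]
opposite pairs, which we give to distinct lanes among the others. For $B=\infty$, each level and each pair has a lane of its own. In both cases every lane sees a unit-rate pattern.

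\begin{algorithm}[t]
\small
Draw $U$ uniformly from $[0,1)$\;
\For{$t=1,2,\dots$}{
Compute $G_i(t)$ and $A'_i(t)$ by (\ref{eq:shape}), and split $A'_1(t),A'_2(t)$ among the lanes\;
Run one step of Alg.~\ref{alg:frac} in each lane $\lambda$, obtaining $d^\lambda(t)$ and $z_i^\lambda(t)$\;
Set $d(t)\leftarrow\sum_\lambda d^\lambda(t)$ and make the $D(t)$ transmissions given by (\ref{eq:round})\;
}
\caption{Randomized online scheduling for arbitrary traffic and limit $B$.}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $C>1$ and $B\in\{1,2,\dots\}\cup\{\infty\}$, Alg.~\ref{alg:main} makes at most $B$ transmissions per slot and is $\gamma$-competitive for the total cost, where $\gamma<\frac43$ is given by (\ref{eq:gamma}).
\end{theorem}
\begin{proof}
Put $z_i=G_i+\sum_\lambda z_i^\lambda$ and $G=\sum_t(G_1(t)+G_2(t))$. Summing (\ref{lp:flow}) over the lanes and using (\ref{eq:shape}) shows that $(d,z_1,z_2)$ satisfies (\ref{lp:flow}) for $\A$. Lemma~\ref{lem:feasible} gives $0\le d(t)\le B$. By Section~\ref{sec:round} and Theorem~\ref{thm:frac}, $D(t)\le B$ and
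\[
\E[J]\le G+\gamma\sum_\lambda V^\lambda,
\]
where $V^\lambda$ is the value of the credits (\ref{eq:credit}) in lane $\lambda$.

Let $S'$ be the difference of the arrival counts of $\A'$. For finite $B$, the difference in lane $\lambda$ is $\lfloor(S'(t)-\lambda)/B\rfloor+1$. Thus level $j$ of that lane is crossed in exactly the same slots as level $(j-1)B+\lambda$ of $\A'$. For $B=\infty$, the lane of level $\ell$ receives packets of alternating directions. At most one of its levels is ever crossed, and it is crossed in the same slots as $\ell$. In both cases the lanes supply admissible credits for $\A'$. The pairs of $\A'$ correspond to the double slots of the lanes, so these credits have value $\sum_\lambda V^\lambda$.

Let $(D^*,R^*_1,R^*_2)$ be an optimal schedule for $\A$. Since $D^*(t)\le B$, induction gives $R_i^*(t)\ge G_i(t)$. Hence $(D^*,R_1^*-G_1,R_2^*-G_2)$ is an integer feasible solution of (\ref{lp}) for $\A'$, with value $OPT(\A)-G$. By Lemma~\ref{lem:offline}, $OPT(\A)\ge G+\sum_\lambda V^\lambda$. As $\gamma\ge1$, the theorem follows.
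\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Fix $C>1$ and $B\in\{1,2,\dots\}\cup\{\infty\}$. If a randomized online algorithm satisfies $\E[J]\le\beta\cdot OPT(\A)+c$ for all $\A$ and some constants $\beta,c\ge0$, then $\beta\ge\gamma$.
\end{theorem}
\begin{proof}
Let $\xi(1),\dots,\xi(T)$ be independent Bernoulli variables with mean $1/C$, and let $\xi(t)=0$ for $t>T$. One packet arrives in slot $t$ when $\xi(t)=1$. The packets join queues $1,2,1,2,\dots$ in turn. Their number $N$ has mean $T/C$. Only level~1 is crossed, and there is no double slot.

\emph{Online cost.} Let $M(t)=\max\{R_1(t),R_2(t)\}$. The queue dynamics give
\[
D(t)\ge M(t-1)-M(t)+\xi(t)\one\{M(t-1)=0\}.
\]
The expected cost is finite, so almost surely $M(t)$ is eventually zero. Summing over $t$,
\[
J\ge CN+\sum_{t\ge1}\Bigl(M(t)-C\xi(t+1)\one\{M(t)>0\}\Bigr).
\]
Each summand has non-negative mean, because $M(t)$ is an integer independent of $\xi(t+1)$. Hence $\E[J]\ge T$.

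\emph{Offline cost.} Let $g_j$ be the time between packets $j-1$ and $j$. An offline schedule can send a packet on arrival at cost $C$, or code packets $j-1$ and $j$ at cost $C+g_j$. This needs at most one transmission per slot. The least cost $w_j$ of serving the first $j$ packets in this way satisfies $w_0=0$, $w_1=C$, and $w_j=\min\{w_{j-1}+C,\ w_{j-2}+C+g_j\}$. Equivalently,
\[
w_j-w_{j-1}=C-(w_{j-1}-w_{j-2}-g_j)^+.
\]
By (\ref{eq:credit}), the values of $C-r_1(t-1)$ at successive crossings obey the same recursion and also start at $C$. Therefore $OPT\le w_N=V$. By (\ref{eq:identity}) and (\ref{eq:telescope}),
\[
\gamma V=CN+\sum_{t\ge1}h(r_1(t))\bigl(1-C\xi(t+1)\bigr).
\]
The terms with $t<T$ have mean zero. Those with $t\ge T$ sum to at most $\Phi(C)$, since $r_1(T)\le C-1$. Hence $\gamma\,\E[OPT]\le T+\Phi(C)$.

Averaging the assumed guarantee over the pattern gives $T\le\frac{\beta}{\gamma}(T+\Phi(C))+c$. Let $T\to\infty$.
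\end{proof}

\subsection{Variants in which the ratio is unattainable}

The following three variants are raised or suggested by \cite{hsu}.

\begin{proposition}\label{prop:limits}
The following hold for randomized online algorithms.
\begin{enumerate}
\item If both queues may wait and the cost is $J-CN_2$, no algorithm has a ratio below $C$.
\item If an adversary can turn the channel OFF in finitely many slots, and future channel states are unknown, no algorithm has a ratio below $\frac{2C}{C+1}$ for the total cost. This exceeds $\frac{e}{e-1}$ for $C\ge4$.
\item If two line networks share a relay that makes at most one transmission per slot, and coding is possible only within a line, no algorithm has a finite ratio for the total cost.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

\section{Urgent traffic and many queues}\label{sec:urgent}

We now return to the setting in which (\ref{eq:hsu}) was proved, and enlarge it. Let $B=\infty$. Queue $0$ is \emph{urgent}: its $A_0(t)$ packets, $N_0$ in total, must leave on arrival. Queues $1,\dots,k$ may wait. A transmission still carries one packet from every non-empty queue. For $k\ge2$ this assumes that each receiver knows the packets of the other flows, for example by overhearing \cite{katti}.

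The relay chooses the number $x(t)=D(t)-A_0(t)\ge0$ of \emph{extra} transmissions, so that
\[
R_i(t)=\bigl(R_i(t-1)+I_i(t)-x(t)\bigr)^+,\qquad I_i(t)=A_i(t)-A_0(t),\qquad 1\le i\le k.
\]
For $\mu\in\{0,1\}$, let
\[
J_\mu=\mu CN_0+\sum_t\Bigl(Cx(t)+\sum_{i=1}^kR_i(t)\Bigr).
\]
Then $J_1$ is the total cost and $J_0$ is the reduced cost. The model of \cite[Sec.~IV]{hsu} is the case $k=1$. Put $\alpha=\frac{C}{C-1}$ and
\begin{equation}\label{eq:rho}
\rho_\mu=\max_{K\in\{1,2,\dots\}}\frac{K}{C\bigl((1+\mu)\alpha^K-\mu\bigr)},\qquad\gamma_\mu=\frac1{1-\rho_\mu}.
\end{equation}
For $\mu=0$, comparing consecutive terms shows that $K=L$ attains the maximum. Since $\alpha^K>e^{K/C}$, we get
\[
\gamma_0=\Bigl(1-\tfrac LC\bigl(1-\tfrac1C\bigr)^L\Bigr)^{-1}<\frac e{e-1},\qquad
\gamma_1<\Bigl(1-\max_{s>0}\frac{s}{2e^s-1}\Bigr)^{-1}=1.3020\ldots
\]
Both bounds are the limits as $C\to\infty$.

\subsection{Random-price algorithm}

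Alg.~\ref{alg:price} draws a random price $\theta$ for a transmission. It then keeps its number of extra transmissions equal to that of an optimal schedule for the past at this price.

\begin{algorithm}[t]
\small
Draw an integer $\theta\ge0$ with $\Pr[\theta\ge g]=f(g):=\gamma_\mu\bigl(1-(1+\mu)\rho_\mu\alpha^g\bigr)^+$ for $g=1,2,\dots$\;
$n(0)\leftarrow0$\;
\For{$t=1,2,\dots$}{
$n(t)\leftarrow$ the least value of $x(0,t]$ among the non-negative integer minimizers $x$ of $F_t(x)=\sum_{\tau\le t}\bigl(\theta x(\tau)+\sum_iR_i(\tau)\bigr)$\;
Make $n(t)-n(t-1)$ extra transmissions\;
}
\caption{Randomized online scheduling with urgent traffic, for the cost $J_\mu$.}
\label{alg:price}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg:price}}

Let $\Lambda(p)=\min_x\sum_{t=1}^\infty(p\,x(t)+\sum_iR_i(t))$ be the offline reduced cost at price $p\ge0$. The first lemma describes this function, and the second compares Alg.~\ref{alg:price} with it.

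\begin{lemma}\label{lem:shape}
For every pattern there are integers $n_0,\nu\ge0$ and $g_1,\dots,g_\nu\ge1$ such that, for all $p\ge0$,
\[
\Lambda(p)=pn_0+\sum_{q=1}^\nu\min\{p,g_q\},
\]
and the least number of extra transmissions in a schedule attaining $\Lambda(p)$ is $n_0+|\{q:g_q>p\}|$. If $k=1$, then $\nu\le N_0$.
\end{lemma}
\begin{proof}
Let $H(n)$ be the least holding cost with exactly $n$ extra transmissions. It is non-increasing, it is an integer when finite, and it is zero for large $n$. Let $n_0$ be the first $n$ with $H(n)<\infty$, and let $n_0+\nu$ be the first with $H(n)=0$.

For $n>n_0$, average two schedules attaining $H(n-1)$ and $H(n+1)$. By (\ref{eq:lindley}), backlogs are convex in the schedule. Rounding the average by Lemma~\ref{lem:round} gives exactly $n$ extra transmissions and preserves the expected backlogs. Hence $2H(n)\le H(n-1)+H(n+1)$. So the numbers $g_q=H(n_0+q-1)-H(n_0+q)$, $1\le q\le\nu$, are positive and non-increasing. Minimizing $pn+H(n)$ gives both formulas.

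For $k=1$, emptying the queue requires $n_0\ge N_1-N_0$, and $H(N_1)=0$. Thus $\nu\le N_0$.
\end{proof}

\begin{lemma}\label{lem:follow}
For each fixed $\theta$, the sequence $n(t)$ is non-decreasing, so Alg.~\ref{alg:price} is well defined. Its holding cost is at most $\Lambda(\theta)$, and it makes $n_0+|\{q:g_q>\theta\}|$ extra transmissions.
\end{lemma}
\begin{proof}
We show that a longer horizon can only increase the number of early transmissions in an optimal schedule. See Appendix~\ref{app:follow}.
\end{proof}

These two lemmas reduce the analysis to ski rental. For $g\in\{1,2,\dots\}\cup\{\infty\}$, let $c(g)=\E[C\one\{\theta<g\}+\min\{\theta,g\}]$. Let $K$ attain the maximum in (\ref{eq:rho}).

\begin{lemma}\label{lem:ski}
The function $f$ defines a distribution on $\{0,\dots,K\}$. We have $c(\infty)=\gamma_\mu C$, and $c(g)=\gamma_\mu g+\mu(\gamma_\mu-1)C$ for $g\le K$. For every finite $g$,
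\[
c(g)\le\gamma_\mu\min\{C,g\}+\mu(\gamma_\mu-1)C.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ski}.
\end{proof}

\begin{theorem}\label{thm:urgent}
Let $C>1$ and $B=\infty$, and let queue $0$ be urgent.
\begin{enumerate}
\item For the reduced cost $J_0$ and every $k\ge1$, the optimal randomized competitive ratio is $\gamma_0$.
\item For the total cost $J_1$ and $k=1$, the optimal randomized competitive ratio is $\gamma_1$.
\end{enumerate}
Alg.~\ref{alg:price} attains both ratios.
\end{theorem}
\begin{proof}
In both cases $\mu\nu\le\mu N_0$. By Lemmas~\ref{lem:shape}--\ref{lem:ski},
\[
\E[J_\mu]\le\mu CN_0+n_0c(\infty)+\sum_qc(g_q)\le\gamma_\mu\bigl(\mu CN_0+\Lambda(C)\bigr),
\]
and $\mu CN_0+\Lambda(C)$ is the offline minimum of $J_\mu$.

For the lower bound, one packet joins queue~1 in slot~1 and one urgent packet arrives in slot $1+g$. Here $g\in\{1,\dots,K,\infty\}$ is random, with $\Pr[g>j]=\alpha^{-j}$ for $0\le j\le K$, and $g=\infty$ means that no urgent packet arrives. Fix the random choices of an algorithm. Let $w$ be the number of slots for which it would hold the packet if nothing else arrived. Its reduced cost is at least $C\one\{w<g\}+\min\{w,g\}$. For $w\le K$, the mean of this expression over $g$ is
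\[
C\alpha^{-w}+\sum_{j=0}^{w-1}\alpha^{-j}=C,
\]
and for $w>K$ it is larger. So every algorithm has $\E[J_0]\ge C$. Since $\theta\le K$, the same calculation gives $\E[c(g)]=C$.

The offline cost is at most $g+\mu C$ when $g\le K$, and at most $C$ when $g=\infty$. By Lemma~\ref{lem:ski}, $c(g)+\mu CN_0$ is at least $\gamma_\mu$ times the offline cost in both cases. Therefore $\E[J_\mu]\ge\E[c(g)+\mu CN_0]$ is at least $\gamma_\mu$ times the expected offline cost.
\end{proof}

\begin{remark}
If there is no urgent traffic and each packet has its own queue, one transmission clears the relay. Part~1 of Theorem~\ref{thm:urgent} thus contains the slotted form of the TCP acknowledgment bound of \cite{kkr}, as well as the guarantee (\ref{eq:hsu}).
\end{remark}

\section{Numerical comparison}

Table~\ref{tab} evaluates the worst-case guarantees (\ref{eq:hsu}), (\ref{eq:gamma}), and (\ref{eq:rho}). It includes the costs $C=5,10,15$ used in the experiments of \cite{hsu}. For each of these costs, the guaranteed excess over the optimal total cost is less than half of that in (\ref{eq:hsu}).

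\begin{table}[h]
\centering
\caption{Competitive ratios, rounded to three decimals. The last three rows are optimal.}
\label{tab}
\begin{tabular}{lccccc}
\hline
&$C=2$&$C=5$&$C=10$&$C=15$&$C\to\infty$\\\hline
One queue waits, either cost \cite{hsu}&1.800&1.672&1.627&1.612&1.582\\
Both queues wait, total cost, any $B$ ($\gamma$)&1.200&1.286&1.310&1.318&1.333\\
One queue waits, total cost, $B=\infty$ ($\gamma_1$)&1.200&1.260&1.282&1.289&1.302\\
$k$ queues wait, reduced cost, $B=\infty$ ($\gamma_0$)&1.333&1.487&1.535&1.551&1.582\\\hline
\end{tabular}
\end{table}

\section{Concluding remarks}

We found the optimal randomized ratio for the total cost of a two-way relay at which both directions may wait. It is below $\frac43$, and a fixed limit on the transmissions per slot does not change it.

Two questions remain. Our guarantees concern one relay whose arrivals do not depend on its random choices. In a line of relays, those choices can affect later arrivals through the neighbors, and we do not know the best ratio against an optimal schedule for the whole line. Also, with $k$ mutually codable waiting queues, no urgent traffic, and $B=\infty$, our results place the optimal ratio between $\gamma$ and $\gamma_0$ for all $k\ge2$. Its exact value for a given $k\ge3$ is not determined here.

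\appendices

\section{Proof of Lemma~\ref{lem:offline}}\label{app:offline}

Take an integer feasible solution of finite value. Then $z_i(t)$ is eventually zero, so $\sum_t\sigma_i(t)=N_i$. Let $Y(t)=S(t)-z_1(t)+z_2(t)$, so that $Y(t)-Y(t-1)=\sigma_1(t)-\sigma_2(t)$. From $d\ge\max\{\sigma_1,\sigma_2\}$ we get
\[
d(t)\ge\tfrac12\bigl(\sigma_1(t)+\sigma_2(t)\bigr)+\tfrac12|Y(t)-Y(t-1)|.
\]
Also $z_1(t)+z_2(t)\ge|S(t)-Y(t)|$. Put $s_\ell(t)=\one\{S(t)\ge\ell\}$ and $y_\ell(t)=\one\{Y(t)\ge\ell\}$. For integers $u,v$ we have $|u-v|=\sum_\ell|\one\{u\ge\ell\}-\one\{v\ge\ell\}|$. With (\ref{eq:count}), the objective is therefore at least
\begin{equation}\label{eq:split}
CP+\frac C2|\X|+\sum_\ell\sum_t\Bigl(\frac C2|y_\ell(t)-y_\ell(t-1)|+|s_\ell(t)-y_\ell(t)|\Bigr).
\end{equation}

Fix $\ell$ and drop it from the notation. Let $q(t)=|s(t)-y(t)|$ and $q'=|s(t)-y(t-1)|$, and define the potential $\psi(t)=q(t)(\frac C2-r(t))$. Since $|\frac C2-m(t)|\le\frac C2$ and $r(t)\ge m(t)-1$, the term of slot $t$ in (\ref{eq:split}) is
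\begin{align*}
\frac C2|q(t)-q'|+q(t)&\ge\bigl(q(t)-q'\bigr)\Bigl(\frac C2-m(t)\Bigr)+q(t)\\
&\ge\psi(t)-q'\Bigl(\frac C2-m(t)\Bigr).
\end{align*}
There are two cases.
\begin{enumerate}
\item If the level is not crossed, then $q'=q(t-1)$ and $m(t)=r(t-1)$. The bound equals $\psi(t)-\psi(t-1)$.
\item If it is crossed, then $q'=1-q(t-1)$ and $m(t)=C-r(t-1)$. The bound equals $\psi(t)-\psi(t-1)+\frac C2-r(t-1)$.
\end{enumerate}
The potential is zero at $t=0$ and for all large $t$. So the double sum in (\ref{eq:split}) is at least $\sum_{(\ell,t)\in\X}(\frac C2-r_\ell(t-1))$, and (\ref{eq:split}) is at least $V$.

\section{Proof of Lemma~\ref{lem:h}}\label{app:h}

The function $h$ is continuous and $h(0)=0$. At positive non-integers its derivative is at least $\gamma(2L-1)/W>0$. By (\ref{eq:gamma}), $\gamma-1=\gamma L(C-1)/W$. Hence, for $0\le r\le C-1$,
\[
h(r)+h(C-1-r)\le2\gamma L(C-1)/W=2(\gamma-1)<1.
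\]

Let $\hat h=Wh/\gamma$ and $\hat\Phi=W\Phi/\gamma$. Identity (\ref{eq:identity}) is equivalent to
\begin{equation}\label{eq:scaled}
\Delta(r):=\hat\Phi(C-r)-\hat\Phi(r)-C\hat h(r)=LC(C-1)-Wr.
\end{equation}
Put $\varphi=C-L$ and $\varepsilon=\varphi(1-\varphi)$. Expanding gives
\begin{equation}\label{eq:relations}
C(C-1)=L(L-1)+2L\varphi-\varepsilon,\qquad W=2L(C-1)+2LC-\varepsilon.
\end{equation}
For an integer $j\ge0$, we have $\hat h(j)=2Lj$ and $\hat h(j+\varphi)=2Lj+2L\varphi-\varepsilon$. Therefore
\[
\hat\Phi(j)=Lj(j-1),\qquad\hat\Phi(j+\varphi)=Lj(j-1)+j(2L\varphi-\varepsilon).
\]
For $j\in\{0,\dots,L\}$, write $C-j=(L-j)+\varphi$. Then
\begin{align*}
\Delta(j)&=L(L-1)(L-2j)+(L-j)(2L\varphi-\varepsilon)-2LCj\\
&=L\bigl(L(L-1)+2L\varphi-\varepsilon\bigr)-j\bigl(2L(C-1)+2LC-\varepsilon\bigr).
\end{align*}
By (\ref{eq:relations}), this is (\ref{eq:scaled}) for $r=j$. Moreover,
\[
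\Delta(j)+\Delta(C-j)=-C(2LC-\varepsilon)=2LC(C-1)-WC,
\]
so (\ref{eq:scaled}) also holds for $r=C-j$. Taking $r=0$ in (\ref{eq:identity}) gives $\Phi(C)=(\gamma-1)C$.

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

1) Let a packet join queue~2 in slot~1. If nothing follows, the offline value of $J-CN_2$ is zero. So an algorithm with a finite ratio sends the packet at once with probability one. If a packet then joins queue~1 in slot~2, the algorithm has $J-CN_2\ge C$. Coding the two packets gives $J-CN_2=1$.

2) Let a packet join queue~1 in slot~1, with the channel ON. If the algorithm holds it with positive probability, a long OFF period makes the expected cost arbitrarily large, while the offline cost is $C$. Otherwise, keep the channel ON and let a packet join queue~2 in slot~2. The algorithm pays at least $2C$, and the offline cost is $C+1$.

3) In slot~1, put $n$ packets in queue~1 of each line. Choose one line uniformly at random. In each of the slots $n+1,\dots,2n$, one packet joins queue~2 of the chosen line. In each of the next $T$ slots, one packet joins queue~1 of the other line.

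An offline schedule serves the other line in the first $n$ slots, sends $n$ coded packets, and then forwards each packet on arrival. It costs at most $C(2n+T)+2n^2$.

Mark all packets of the other line and the queue-2 packets of the chosen line. No transmission carries two marked packets. The choice is hidden during the first $n$ slots, so an online algorithm sends at most $n/2$ marked packets in those slots in expectation. For $2n\le t\le2n+T$, exactly $t$ marked packets have arrived by slot $t$, and in expectation at most $n/2+(t-n)$ have left. The expected holding cost is thus at least $Tn/2$. Letting $T\to\infty$ shows that the ratio is at least $n/(2C)$, and $n$ is arbitrary.

\section{Proof of Lemma~\ref{lem:follow}}\label{app:follow}

We first prove that
\begin{equation}\label{eq:prefix}
x(0,s]\ge n(s)\quad\text{whenever $x$ minimizes $F_t$ and $s\le t$.}
\end{equation}
Let $y$ be a minimizer of $F_s$. Define schedules $x^\vee$ and $x^\wedge$ on slots $1,\dots,s$ through their suffix sums:
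\[
x^\vee(\tau,s]=\max\{x(\tau,s],y(\tau,s]\},\qquad x^\wedge(\tau,s]=\min\{x(\tau,s],y(\tau,s]\}.
\]
These sums are non-increasing in $\tau$ and vanish at $\tau=s$, so both schedules have non-negative integer entries. By (\ref{eq:lindley}), the backlog under $x$ at a time $u\le s$ is
\[
R_i(u)=\max_{0\le\tau\le u}\bigl\{I_i(\tau,u]-x(\tau,s]\bigr\}+x(u,s].
\]
For $x^\wedge$, the maximum in this formula is the larger of the maxima for $x$ and $y$. For $x^\vee$, it is at most the smaller of them. All other terms of $F_s$ are linear in the suffix sums. Hence
\[
F_s(x^\vee)+F_s(x^\wedge)\le F_s(x)+F_s(y).
\]
At time $s$, every backlog under $x^\vee$ is at most that under $x$. So replacing the first $s$ decisions of $x$ by $x^\vee$ does not increase any cost after slot $s$. As $x$ minimizes $F_t$, we must have $F_s(x^\vee)\ge F_s(x)$. It follows that $F_s(x^\wedge)\le F_s(y)$, so $x^\wedge$ minimizes $F_s$. Then $x(0,s]\ge x^\wedge(0,s]\ge n(s)$, which is (\ref{eq:prefix}).

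Let $x^t$ minimize $F_t$ with $x^t(0,t]=n(t)$. For every $s\le t$, (\ref{eq:prefix}) gives
\[
n(t)-n(s)\ge x^t(s,t]\ge0.
\]
Thus $n$ is non-decreasing, and Alg.~\ref{alg:price} transmits at least as much as $x^t$ in every interval $(s,t]$. By (\ref{eq:lindley}), its total backlog at time $t$ is at most that of $x^t$. The latter is at most
\[
F_t(x^t)-F_{t-1}(x^t)\le\min F_t-\min F_{t-1}.
\]
Sum over $t$ and use $\min F_t\le\Lambda(\theta)$. This bounds the holding cost by $\Lambda(\theta)$.

Finally, let $T_0$ be the last slot with an arrival and let $t\ge T_0+\theta$. Suppose that a minimizer of $F_t$ leaves a queue non-empty at time $t$. That queue is then non-empty at all times $T_0,\dots,t$. One more transmission in slot $T_0$ would save at least $t-T_0+1>\theta$, a contradiction. So every minimizer of $F_t$, extended by zeros, attains $\Lambda(\theta)=\min F_t$. Conversely, truncating a schedule that attains $\Lambda(\theta)$ gives a minimizer of $F_t$ with no more transmissions. By Lemma~\ref{lem:shape}, $n(t)=n_0+|\{q:g_q>\theta\}|$.

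\section{Proof of Lemma~\ref{lem:ski}}\label{app:ski}

Let $\tilde f(g)=\gamma_\mu(1-(1+\mu)\rho_\mu\alpha^g)$. This function is decreasing, and $\tilde f(0)=1-\mu\gamma_\mu\rho_\mu\le1$. Using $\sum_{g=1}^j\alpha^g=C(\alpha^j-1)$ and (\ref{eq:rho}), we have for all $j\ge0$
\[
\sum_{g=1}^j\tilde f(g)=\gamma_\mu\bigl(j-(1+\mu)\rho_\mu C(\alpha^j-1)\bigr)\le\gamma_\mu\rho_\mu C=(\gamma_\mu-1)C,
\]
with equality at $j=K$. The partial sums are thus largest at $K$. So $\tilde f(g)\ge0$ for $g\le K$ and $\tilde f(g)\le0$ for $g>K$. Hence $f$ defines a distribution on $\{0,\dots,K\}$ with mean $(\gamma_\mu-1)C$. It follows that $c(g)\le\gamma_\mu C$ for all $g$, with equality for $g>K$ and for $g=\infty$.

For finite $g$, $c(g)=C(1-f(g))+\sum_{j=1}^gf(j)$. The same expression with $\tilde f$ in place of $f$ equals
\[
\tilde c(g)=\gamma_\mu g+\mu(\gamma_\mu-1)C,
\]
by the formula for the partial sums. Thus $c(g)=\tilde c(g)$ for $g\le K$. For finite $g>K$,
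\[
c(g)=c(K+1)=\tilde c(K+1)+(C-1)\tilde f(K+1)\le\tilde c(g).
\]
So $c(g)\le\min\{\gamma_\mu C,\tilde c(g)\}$ for every finite $g$, which gives the last claim.

\end{document}
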